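# A short proof of the facet characterization for length-bounded separator inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-club is a vertex set that induces a subgraph of diameter at most $k$. Salemi and Buchanan (2020) modeled $k$-clubs by length-$k$ $a,b$-separator inequalities and determined which of these inequalities induce facets of the $k$-club polytope. We give a short, self-contained proof of their characterization, for all undirected graphs with nonnegative edge weights. It rests on one observation: under their conditions, every nonempty vertex set meets some $k$-club on the face in exactly one vertex. The proof needs no lifting lemma, vertex ordering, or triangular matrix. It also gives the dimension of the face when the inequality does not induce a facet.

**Keywords:** $k$-club; facet; length-bounded separator; integer programming; bounded diameter

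## 1 Introduction

The members of a cluster in a network are often required to reach each other by short paths that stay inside the cluster. The $k$-club makes this requirement precise.

**Definition 1** ($k$-club, after Mokken (1979))**.** *A $k$-club of a graph $G=(V,E)$ is a set $K\subseteq V$ in which any two vertices are joined by a path of $G[K]$ of length at most $k$.*

Salemi and Buchanan (2020) gave an integer programming formulation for $k$-clubs with one binary variable $x_v$ per vertex. Its constraints come from vertex sets that block all short paths between two vertices.

**Definition 2** (Salemi and Buchanan (2020))**.** *For distinct vertices $a$ and $b$, a length-$k$ $a,b$-separator is a set $S\subseteq V\setminus\{a,b\}$ with $\operatorname{dist}_{G-S}(a,b)>k$. It is minimal if none of its proper subsets has this property.*

A $k$-club that contains $a$ and $b$ must meet every such $S$. Writing $x(S)=\sum_{v\in S}x_v$, we get the valid inequality

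$$x_a+x_b\le 1+x(S). \tag{1}$$

The main polyhedral result of Salemi and Buchanan, their Theorem 3, says exactly when (1) induces a facet. This paper gives a simpler proof of it.

### 1.1 Preliminaries

Throughout, $G=(V,E)$ is a finite, simple, undirected graph on $n$ vertices with nonnegative edge weights, and $k\ge 0$. The length of a path or walk is its total weight, and we call it *short* if its length is at most $k$. A single vertex counts as a path. Vertices in different components are at distance $\infty$.

Fix $a$, $b$, and a length-$k$ $a,b$-separator $S$. For $s\in S$, let $G_s:=G-(S\setminus\{s\})$. Then $S$ is minimal if and only if every $G_s$ has a short $a,b$-path. Such a path must visit $s$, so minimality is equivalent to

$$\operatorname{dist}_{G_s}(s,a)+\operatorname{dist}_{G_s}(s,b)\le k\qquad\forall s\in S. \tag{2}$$

A $k$-club is *tight* if its characteristic vector satisfies (1) with equality. Thus, the tight clubs are the $k$-clubs that contain either

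- exactly one of $a,b$ and no vertex of $S$; or
- both $a,b$ and exactly one vertex of $S$.

The polytope $\mathrm{CLUB}_k(G)$ is the convex hull of the characteristic vectors of the $k$-clubs. It has dimension $n$, because the empty set and all singletons are $k$-clubs. The hyperplane of (1) misses the origin, so vectors on it are affinely independent exactly when they are linearly independent. Hence (1) induces a facet exactly when the vectors of the tight clubs span $\mathbb R^V$. Passing to orthogonal complements gives the following standard criterion.

**Facet test.** *Inequality (1) induces a facet if and only if, for every nonzero $\pi\in\mathbb R^V$, some tight club $K$ has $\pi(K)\ne0$.*

### 1.2 Related Work

Salemi and Buchanan (2020) prove necessity through a separate lifting lemma. For sufficiency, they construct $n$ clubs in three families and sort two of the families by path length, breaking ties by number of edges. They then show, block by block, that the resulting matrix is triangular. We know of no other proof of their theorem.

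Without a diameter bound, the facet-inducing separator inequalities were characterized by Wang et al. (2017). Related results for connected partitions appear in Miyazawa et al. (2019) and Moura et al. (2024). Facets for unit weights and $k=2$ are studied by Mahdavi Pajouh et al. (2016).

We borrow two ingredients. The clubs that we use, namely a path or three paths with a common end, have the same shapes as those of Salemi and Buchanan. The facet test is a form of the usual indirect method; see Nemhauser and Wolsey (1988).

### 1.3 Our Contributions

In Section 2, we prove the characterization from the definitions and the facet test. For necessity, we inspect one tight club through each vertex. For sufficiency, we build a single tight club that meets the support of $\pi$ exactly once, by stopping a path when it first reaches that support. This step replaces both orderings and both triangularity arguments, and it needs no special care for edges of weight zero.

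In Section 3, we deduce the dimension of the face induced by (1) for any length-$k$ $a,b$-separator, and we recover the lifting lemma as a by-product. Section 4 concludes.

## 2 Facet Characterization

In this section, we state and prove the theorem. Condition 2 below is the second condition of Salemi and Buchanan, written in positive form.

**Theorem 1** (Salemi and Buchanan (2020))**.** *Let $S$ be a length-$k$ $a,b$-separator in an undirected graph $G$ with nonnegative edge weights. Inequality (1) induces a facet of $\mathrm{CLUB}_k(G)$ if and only if:*

1. *$S$ is minimal; and*
2. *for every $d\in V\setminus S$ with $\operatorname{dist}_{G-S}(a,d)>k$ and $\operatorname{dist}_{G-S}(b,d)>k$, some $s\in S$ satisfies*

$$\operatorname{dist}_{G_s}(d,s)+\operatorname{dist}_{G_s}(s,a)\le k\quad\text{and}\quad \operatorname{dist}_{G_s}(d,s)+\operatorname{dist}_{G_s}(s,b)\le k. \tag{3}$$

*Proof.* ($\Longrightarrow$) By the facet test applied to the unit vectors, every vertex lies in a tight club.

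A tight club through $s\in S$ lies in $G_s$ and contains $a$ and $b$, so $G_s$ has a short $a,b$-path. This gives condition 1.

Let $d$ be as in condition 2, and let $K$ be a tight club through $d$. Since $K$ contains $a$ or $b$, it cannot lie in $G-S$. So $a,b\in K$ and $K\cap S=\{s\}$ for some $s$. Short paths in $G[K]$ from $d$ to $a$ and from $d$ to $b$ lie in $G_s$ but not in $G-S$. They therefore visit $s$, which gives (3).

($\Longleftarrow$) Let $\pi\neq0$ and $W:=\{v\in V\mid \pi_v\ne0\}$. By the facet test, it suffices to find a tight club that meets $W$ in exactly one vertex.

*Case 1: $G-S$ has a short path from $a$ or $b$ to a vertex of $W$.* Stop this path at its first vertex in $W$. Its vertices form a $k$-club that meets $W$ once. This club avoids $S$, so it contains only one of $a,b$ and is tight.

*Case 2: there is no such path.* Pick $d\in W$ and then $s\in S$ satisfying (3). If $d\notin S$, condition 2 provides $s$. If $d\in S$, then $s=d$ works by (2). In $G_s$, take shortest paths $A$, $B$, $Q$ from $s$ to $a$, $b$, $d$, respectively; they may overlap. By (2) and (3), any two of them together form a short walk. This remains true after we stop $Q$ at its first vertex in $W$, which may be $s$.

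Let $K$ be the set of vertices on $A$, $B$, and the stopped path $Q$. Any two vertices of $K$ lie on one of the three short walks, so $K$ is a $k$-club. It is tight because $a,b\in K$ and $K\cap S=\{s\}$. Every vertex of $A$ or $B$ other than $s$ is joined to $a$ or $b$ by a short path in $G-S$, so it is not in $W$. Hence the last vertex of $Q$ is the only vertex of $K$ in $W$. $\square$

**Remark 1.** It matters that $Q$ is chosen in $G_s$. The May 20, 2020 version of the original proof takes the corresponding shortest path in $G$, where it can pick up a second vertex of $S$. For example, let $k=5$, $V=\{a,b,d,s,t\}$, and $S=\{s,t\}$. Take edges $as,bs,at,st$ of weight 1, edge $dt$ of weight 2, and edges $bt,ds$ of weight 4. Both conditions of Theorem 1 hold, and $s$ is the only vertex of $S$ that satisfies (3) for $d$. However, the shortest $d,s$-path in $G$ is $d$-$t$-$s$, which lies in no tight club. The statement of the theorem is unaffected.

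## 3 Face Dimension and Lifting

In this section, we record two consequences of the proof. Let $U$ be the union of all tight clubs.

**Corollary 1.** *For every length-$k$ $a,b$-separator $S$, minimal or not, the face induced by (1) has dimension $|U|-1$. In particular, it is a facet if and only if every vertex lies in a tight club.*

*Proof.* The ($\Longrightarrow$) argument above derives conditions 1 and 2 from $U=V$ alone. So, when $U=V$, the face is a facet by Theorem 1.

In general, $a,b\in U$ because $\{a\}$ and $\{b\}$ are tight, and $S\cap U$ is a length-$k$ $a,b$-separator in $G[U]$. Its tight clubs in $G[U]$ are precisely the tight clubs for $S$ in $G$, and they cover $U$. By the previous paragraph applied to $G[U]$, the convex hull of their vectors has dimension $|U|-1$. $\square$

**Remark 2.** The slack of (1) at a $k$-club is a nonnegative integer. Thus, $x_a+x_b+x_d\le 1+x(S)$ is valid if and only if $d\notin U$. The ($\Longrightarrow$) argument shows that a vertex $d$ violating condition 2 is not in $U$. This recovers Lemma 1 of Salemi and Buchanan (2020).

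## 4 Conclusion

The two conditions of Salemi and Buchanan amount to a single requirement, that the tight clubs cover the graph. A cover is necessary because otherwise some coordinate vanishes on the face. It is sufficient because a path can be stopped at the first vertex on which a given linear form is nonzero. It would be interesting to know whether the same step simplifies facet proofs for $k$-club inequalities with three or more positive coefficients.

## References

Foad Mahdavi Pajouh, Balabhaskar Balasundaram, and Illya V. Hicks. On the 2-club polytope of graphs. *Operations Research*, 64(6):1466–1481, 2016.

Flávio K. Miyazawa, Phablo F. S. Moura, Matheus J. Ota, and Yoshiko Wakabayashi. Integer programming approaches to balanced connected $k$-partition. *arXiv:1911.05723*, 2019.

Robert J. Mokken. Cliques, clubs and clans. *Quality & Quantity*, 13(2):161–173, 1979.

Phablo F. S. Moura, Hande Yaman, and Roel Leus. On the connected (sub)partition polytope. *arXiv:2401.01716*, 2024.

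George L. Nemhauser and Laurence A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

Hosseinali Salemi and Austin Buchanan. Parsimonious formulations for low-diameter clusters. *Mathematical Programming Computation*, 12(3):493–528, 2020. Numbering follows the version dated May 20, 2020.

Yiming Wang, Austin Buchanan, and Sergiy Butenko. On imposing connectivity constraints in integer programs. *Mathematical Programming*, 166(1–2):241–271, 2017.
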